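# An Optimal Higher-Order Framework for Multi-Task Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral regularization learns what a set of tasks have in common from their covariance. Many shared structures, such as a dictionary or a family of low-rank matrices in unknown coordinates, are not captured by the covariance. We determine how well an *arbitrary* structure can be exploited by an efficient algorithm. To every symmetric convex set $H$ of task vectors and every budget $N$ we associate a geometric quantity $\omega(H,N)$, which interpolates between the complexity seen by the trace norm and the Gaussian width. For isotropic inputs and $m$ examples per task, a single algorithm, which is not told $H$, attains excess transfer risk of order $\omega(H,N)/\sqrt m$ in time polynomial in $N$, $m$ and the dimension. Conversely, for every $H$, no statistical query algorithm of cost comparable to $N$ does better, even if it knows $H$ up to a rotation. As an application, we find the exponent of the number of examples per task needed for low-rank matrices and tensors in unknown coordinates.

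## 1 Introduction

The aim of multi-task learning is to discover a structure shared by many tasks, so that a new task can be learned from few examples [5]. Argyriou, Micchelli, Pontil and Ying [3], extending [2], encode the structure in a positive definite matrix, which is learned together with the tasks from a jointly convex objective. The optimal matrix is a function of the covariance of the tasks. They close by asking how far the approach extends to richer forms of sharing, governed by higher-order statistics.

The second-order case has since been studied in depth, see [6, 8, 19, 25] and references therein. Beyond it, general risk bounds are known for minimizers of nonconvex objectives [20, 21], without efficient algorithms. Algorithms have been designed for one structure at a time. Examples are mixtures of regressions [9, 17] and, when the vectors are observed directly, dictionaries [15] and linear images of low-rank matrices [24]. Hardness results likewise concern particular classes [4]. To our knowledge, no earlier result says what an efficient learner can achieve for a general structure.

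This paper gives such a result, in three steps. First, in Section 3 we replace the structure matrix with a linear functional of an arbitrary feature map. The penalty remains jointly convex, but may be NP-hard to evaluate. We give an algorithm which competes with the best such penalty without evaluating it. Second, in Section 4 we take the features to be moments of high order and obtain the rate $\omega(H,N)/\sqrt m$ simultaneously for all structures $H$. Third, in Section 5 we prove a matching statistical query lower bound for each $H$. The two bounds agree up to a universal constant in the risk and a polynomial change in the budget. In this sense, higher-order moments capture all the task sharing that can be learned efficiently. Section 6 computes the width in examples.

## 2 Modelling Higher-Order Structure

We write $\mathbb N_n=\{1,\dots,n\}$ and let $\mathbf O^d$ be the orthogonal group. Tensors carry the Euclidean inner product. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$, the $\varepsilon_i$ are independent uniform signs, and $c,C$ are positive universal constants whose values may change.

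Following [5], a *task* is a probability measure $\mu$ on $\mathbb R^d\times\mathbb R$ and an *environment* is a probability measure on tasks. Different tasks may have different input distributions. The loss $\ell(y,\cdot)$ is nonnegative, convex and 1-Lipschitz. We assume that $\mathbb E\,\ell(y,0)<\infty$ and $\mathbb E\|x\|^2\le d$, where $(x,y)$ is drawn from a random task.

The risk of a predictor $f$ is $R_\mu(f)=\mathbb E_{(x,y)\sim\mu}\,\ell(y,f(x))$, and a vector $w$ stands for the predictor $\langle w,\cdot\rangle$. A *learning rule* $A$ maps $m$ examples to a possibly randomized predictor. Its *transfer risk* $\mathcal R(A)$ is its expected risk on a new task from the environment.

A *structure* is a compact convex subset $H=-H$ of the unit ball. Its support function and the associated benchmark are
$$h(u)=\max_{w\in H}\langle w,u\rangle,\qquad \mathcal R_H=\mathbb E_\mu\min_{w\in H}R_\mu(w).$$
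Our goal is to make $\mathcal R(A)-\mathcal R_H$ small. We do not assume that the labels are generated by vectors in $H$.

Let $\Sigma_j$ be the $j$-th moment tensor of the uniform measure on the unit sphere. For a random vector $u$ with direction $\hat u=u/\|u\|$, we measure the departure from isotropy at order $j$ by
$$b_j(u)=\big\|\,\mathbb E\big[\|u\|\,(\hat u^{\otimes j}-\Sigma_j)\big]\big\| .$$
Expressions with a factor $\|u\|$ are read as zero at $u=0$. For every unit vector $\theta$ we have $\langle\theta^{\otimes j},\Sigma_j\rangle=\|\Sigma_j\|^2=:\kappa_j$, and
$$\kappa_{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{d+2i}. \tag{2.1}$$
Hence, if $\theta$ is a random unit vector and $\theta'$ an independent copy, then $b_j(\theta)^2=\mathbb E\langle\theta,\theta'\rangle^j-\kappa_j$. In particular,
$$b_j(\theta)^2\le b_{2k}(\theta)^2+\kappa_{2k}\qquad\text{for all even } j\ge 2k. \tag{2.2}$$

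**Definition 2.1.** *The width of $H$ at budget $N\ge1$ is*
$$\omega(H,N)=\sqrt d\,\max\big\{\mathbb E\,h(\theta):\ \theta\text{ a random unit vector},\ b_j(\theta)^2\le 1/N\text{ for all even }j\big\}.$$

The maximum is attained, by weak compactness. The constraint asks that each moment of $\theta$ be about as close to uniform as that of a sample of $N$ random directions. The width is invariant under rotations of $H$. As $N$ grows, it decreases to a limit of the order of the Gaussian width $\mathbb E\,h(g)$, which governs learning when $H$ is known.

Finally, let $x_1,\dots,x_m$ be the inputs in a sample from a random task and put
$$\xi=\frac1m\sum_{i\in\mathbb N_m}\varepsilon_ix_i ,$$
so that $\mathbb E\|\xi\|^2\le d/m$.

**Definition 2.2.** *An environment is $N$-isotropic if $b_j(\xi)^2\le d/(mN)$ for all even $j$.*

This condition concerns the inputs only. It holds for every $N$ if the law of $(x_1,\dots,x_m)$ is rotation invariant, for example for standard Gaussian inputs. It is not needed in Section 3.

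## 3 Learning with Jointly Convex Penalties

### 3.1 The Penalty Term

Let $\Psi$ be a continuous map from $\mathbb R^d$ to a Euclidean space. For $D$ in that space we define
$$\mathrm{Penalty}(w,D)=\sup_{u\in\mathbb R^d}\big\{\langle w,u\rangle-\langle D,\Psi(u)\rangle\big\}. \tag{3.1}$$
This is a supremum of linear functions of $(w,D)$, so it is jointly convex. If $\Psi(u)=uu^\top$ and $D\succ0$, it equals $\frac14w^\top D^{-1}w$, the penalty which yields the trace norm in [2, 3].

At higher orders, convexity no longer provides an algorithm. For $\Psi(u)=u^{\otimes4}$, deciding whether $\mathrm{Penalty}(0,D)$ is finite amounts to deciding whether a quartic form is nonnegative, which is NP-hard.

### 3.2 Learning Algorithm

Instead of minimizing (3.1), we train a predictor whose residuals look like random signs when tested against $\Psi$. Within a task we use random playout and randomized rounding, which are due to [7, 23] in the case of a known hypothesis class. Across tasks we use a gradient form of Blackwell approachability, see [1].

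Let $B<\infty$ satisfy
$$\mathbb E\,B_X^2\le B^2,\qquad\text{where}\quad B_X=\max_{s\in\{\pm1\}^m}\Big\|\Psi\Big(\frac1m\sum_{i\in\mathbb N_m}s_ix_i\Big)\Big\| .$$
The algorithm receives $T$ independent tasks, with $m$ examples each, and a step size $\eta>0$.

*Within a task.* Given a parameter $\Theta$ and examples $(x_i,y_i)$, define for $0\le i\le m$
$$V_i(s_1,\dots,s_i)=\mathbb E_\varepsilon\Big\langle\Theta,\ \Psi\Big(\frac1m\sum_{l\le i}s_lx_l+\frac1m\sum_{l>i}\varepsilon_lx_l\Big)\Big\rangle .$$
For $i=1,\dots,m$ we perform two steps.

1. Predict the average $p_i$, over $L=4m^2T^2$ fresh draws of $\varepsilon$, which estimates
$$\bar p_i=\tfrac m2\big(V_i(\sigma_1,\dots,\sigma_{i-1},1)-V_i(\sigma_1,\dots,\sigma_{i-1},-1)\big).$$
2. Read $y_i$ and draw $\sigma_i\in\{\pm1\}$ with mean $-\ell'(y_i,p_i)$, where $\ell'$ is a subgradient in the second argument.

*Across tasks.* Start from $\Theta_1=0$. On task $t$, run the above procedure with $\Theta_t$. Form $u_t=\frac1m\sum_i\sigma_ix_i$ and, with fresh signs, $\xi_t=\frac1m\sum_i\varepsilon_ix_i$. Then set
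$$\Theta_{t+1}=\Theta_t+\eta\Delta_t,\qquad \Delta_t=\Psi(u_t)-\Psi(\xi_t).$$

*The resulting rule $A$.* Given $m$ examples of a new task and a test input $x$, choose $t\in\mathbb N_T$ and $i\in\mathbb N_m$ uniformly. Replace $x_i$ with $x$, run the procedure with $\Theta_t$ and output $p_i$. This does not use $y_i$.

Each $\Theta_t$ is a combination of fewer than $2T$ feature vectors. Therefore the algorithm needs only $\mathrm{poly}(m,T)$ evaluations of the kernel $\langle\Psi(u),\Psi(u')\rangle$. In the next lemma, $\phi^*(w)=\sup_u\{\langle w,u\rangle-\phi(u)\}$.

**Lemma 3.1.** *Let $u=u_t$ for a uniformly random $t\in\mathbb N_T$, and let $\delta=\|\mathbb E\Psi(u)-\mathbb E\Psi(\xi)\|$. For every function $\phi$ such that $\phi(u)$ is integrable,*
$$\mathcal R(A)\le\mathbb E_\mu\inf_w\{R_\mu(w)+\phi^*(w)\}+\mathbb E\,\phi(u)-\frac{\eta T}2\delta^2+3\eta B^2 .$$

**Proof.** Replacing $(x_i,y_i)$ with a test example does not change the law of the sample, and $\Theta_t$ is independent of task $t$. Hence $\mathcal R(A)$ is the expected average of the $mT$ losses $\ell(y_i,p_i)$ incurred in training.

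Fix $t$ and condition on its task $\mu$. By convexity, for every $w$,
$$\ell(y_i,p_i)-\ell(y_i,\langle w,x_i\rangle)\le-\ell'(y_i,p_i)\,(\langle w,x_i\rangle-p_i).$$
In expectation we may replace $-\ell'(y_i,p_i)$ with $\sigma_i$. We average over $i$, use $\langle w,u_t\rangle\le\phi^*(w)+\phi(u_t)$, take the infimum over $w$ and integrate over $\mu$. This gives
$$\mathbb E\frac1m\sum_i\ell(y_i,p_i)\le\mathbb E_\mu\inf_w\{R_\mu(w)+\phi^*(w)\}+\mathbb E\,\phi(u_t)-\mathbb E\frac1m\sum_i\sigma_ip_i. \tag{3.2}$$

Each of the $L$ terms averaged in $p_i$ is at most $m\|\Theta_t\|B_X$ in absolute value, and $\mathbb E\|\Theta_t\|\le2\eta TB$. By independence,
$$\mathbb E|p_i-\bar p_i|\le 2m\eta TB^2/\sqrt L=\eta B^2 .$$
Since $V_{i-1}$ is the average of $V_i$ over its last argument,
$$\sigma_i\bar p_i/m=V_i(\sigma_1,\dots,\sigma_i)-V_{i-1}(\sigma_1,\dots,\sigma_{i-1}).$$
The sum over $i$ telescopes and has expectation $\mathbb E\langle\Theta_t,\Delta_t\rangle$. Thus the last term in (3.2), with its sign, is at most $\eta B^2-\mathbb E\langle\Theta_t,\Delta_t\rangle$.

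Finally, expanding $\|\Theta_{T+1}\|^2$ yields
$$-\frac1T\sum_t\langle\Theta_t,\Delta_t\rangle=\frac\eta{2T}\sum_t\|\Delta_t\|^2-\frac{\eta T}2\Big\|\frac1T\sum_t\Delta_t\Big\|^2. \tag{3.3}$$
By Jensen's inequality, the right hand side has expectation at most $2\eta B^2-\frac{\eta T}2\delta^2$. Averaging (3.2) over $t$ completes the proof. □

**Theorem 3.2.** *For every $D$,*
$$\mathcal R(A)\le\mathbb E_\mu\inf_w\{R_\mu(w)+\mathrm{Penalty}(w,D)\}+\langle D,\mathbb E\Psi(\xi)\rangle+\frac{\|D\|^2}{2\eta T}+3\eta B^2 .$$

**Proof.** Apply Lemma 3.1 to $\phi=\langle D,\Psi(\cdot)\rangle$. We have $\mathbb E\phi(u)\le\langle D,\mathbb E\Psi(\xi)\rangle+\|D\|\delta$, and $\|D\|\delta-\frac{\eta T}2\delta^2\le\frac{\|D\|^2}{2\eta T}$. □

When $\Psi(u)=uu^\top$ and $\mathbb E\,xx^\top=I$, the second term is $\operatorname{tr}D/m$. The first two terms are then the population trace norm objective of [3], with the constraint on $\operatorname{tr}D$ in Lagrangian form. The theorem extends this guarantee to every feature map with a computable kernel.

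## 4 Regularization with Moments of High Order

In this section we show that one feature map serves all structures. Let $1\le N\le2^{d/2-2}$ and let $k$ be the least integer with $\kappa_{2k}\le1/(2N)$. The first $\lfloor d/2\rfloor$ factors in (2.1) are at most $\frac12$, so $k\le\lceil\log_22N\rceil$. We choose
$$\Psi(u)=\|u\|\,\big(1,\hat u^{\otimes2},\hat u^{\otimes4},\dots,\hat u^{\otimes2k}\big). \tag{4.1}$$
Its kernel is $\|u\|\|u'\|\sum_{j=0}^k\langle\hat u,\hat u'\rangle^{2j}$, and we may take $B^2=(k+1)d$.

**Lemma 4.1.** *Let $u$ be a random vector and let $a>0$ satisfy $a\ge\mathbb E\|u\|$. Suppose that $b_j(u)\le a/\sqrt N$ for all even $j$, or that $b_j(u)\le a/\sqrt{2N}$ for all even $j\le2k$. Then $\mathbb E\,h(u)\le a\,\omega(H,N)/\sqrt d$.*

**Proof.** Weight the law of $\hat u$ by $\|u\|/a$, and add a multiple of the uniform measure to obtain a probability measure. If $\theta$ has this law, then $b_j(\theta)=b_j(u)/a$ and $\mathbb E\,h(\theta)\ge\mathbb E\,h(u)/a$. In both cases $\theta$ is feasible in Definition 2.1, in the second case by (2.2). □

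**Theorem 4.2.** *Run the algorithm with the features (4.1), $\eta=1/(3B^2\sqrt m)$ and $T=\lceil6(k+1)m^{3/2}N\rceil$ tasks. Its running time is polynomial in $N$, $m$ and $d$. In every $N$-isotropic environment, and for every structure $H$,*
$$\mathcal R(A)-\mathcal R_H\le\frac{1+\sqrt2\,\omega(H,N)}{\sqrt m}+\frac{\omega(H,N)^2}m .$$

**Proof.** The running time follows from the formula for the kernel. Let $u$ and $\delta$ be as in Lemma 3.1 and write $\omega=\omega(H,N)$. Comparing the components of orders $0$ and $j$ in $\mathbb E\Psi(u)$ and $\mathbb E\Psi(\xi)$, we obtain, for even $j\le2k$,
$$\mathbb E\|u\|\le\sqrt{d/m}+\delta,\qquad b_j(u)\le b_j(\xi)+\sqrt2\,\delta\le\sqrt{d/(mN)}+\sqrt2\,\delta .$$
Lemma 4.1, with $a=\sqrt{2d/m}+2\sqrt N\delta$, gives
$$\mathbb E\,h(u)\le\omega\sqrt{2/m}+2\omega\delta\sqrt{N/d}.$$
Now apply Lemma 3.1 to $\phi=h$, whose conjugate is zero on $H$. Maximizing the resulting bound over $\delta$, we find
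$$\mathcal R(A)-\mathcal R_H\le\omega\sqrt{2/m}+\frac{2\omega^2N}{d\eta T}+3\eta B^2 .$$
The result follows from the choice of $\eta$ and $T$. □

## 5 Optimality via Statistical Queries

A *statistical query learner* [16] accesses the environment by adaptively choosing functions from tasks to $[-1,1]$. It receives the expectation of each one, up to an additive error $\tau$ called the tolerance. After $Q$ queries it outputs a learning rule. A query may depend on the whole distribution $\mu$, and hence on any number of examples. We place no limit on the running time of the learner or of its rule.

The algorithm of Theorem 4.2 can be put in this form with $Q$ and $1/\tau$ polynomial in $N$, $m$ and $d$. Indeed, the symmetric tensors of order $2k$ have dimension at most $\kappa_{2k}^{-2}\le(2Nd)^2$. Each coordinate of $\Delta_t$ has second moment at most $4B^2$, so one truncated query gives its mean to within $4B\sqrt\tau$. We may therefore replace $\Delta_t$ with an estimate of its mean which has error at most $B/T$. Then $\|\Theta_t\|\le3\eta TB$, and using (3.3) for these estimates changes only the constant $3$ in Lemma 3.1.

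The next theorem shows that no learner of this kind is substantially better, whatever the structure.

**Theorem 5.1.** *Let $\ell(y,t)=|y-t|$, let $H$ be a structure, and let $m,N\ge1$ and $q\ge2$. Suppose that $\omega=\omega(H,N)\ge C\sqrt q$. Then there are $N$-isotropic environments $\mathcal E_U$, $U\in\mathbf O^d$, with the following property. For every learner making $Q$ queries of tolerance $\tau\le c$, there are valid answers such that its output $A$ in $\mathcal E_U$ satisfies*
$$\mathcal R(A)-\mathcal R_{UH}\ge c\min\Big\{1,\frac{\omega}{\sqrt{qm}}\Big\}$$
*with probability at least $1-(Q+1)(N\tau^2)^{-q/2}$ over a uniformly random $U$.*

In particular, take $q=2$ and suppose that $C\le\omega(H,N)\le\sqrt m$. Then the rate $\omega(H,N)/\sqrt m$ is attained at cost $\mathrm{poly}(N,m,d)$, and no learner with $(Q+1)/\tau^2\le N/2$ improves it by more than a universal constant. Larger values of $q$ allow many more queries.

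Hiding a moment-matching distribution by a random rotation is an idea of [11]. It was used in [10] to show that polynomial regression is optimal for single-task agnostic learning, see also [14] for a related use of moment matching. In our case the distribution may differ from a Gaussian in all $d$ directions and its moments match only approximately, so a different argument is required.

### 5.1 Vectors which Imitate a Gaussian

The expectation in Definition 2.1 may be due to rare events. We first convert it into an event of constant probability.

**Lemma 5.2.** *There are random vectors $v$ and $\bar v$ in the unit ball such that the law of $\bar v$ is rotation invariant,*
$$\|\mathbb E\,v^{\otimes j}-\mathbb E\,\bar v^{\otimes j}\|\le N^{-1/2}\ \text{ for all }j,\qquad \mathbb P\big(h(v)\ge c\,\omega/\sqrt d\big)\ge\tfrac17 .$$

**Proof.** Let $\theta$ attain the maximum in Definition 2.1. Multiplying it by a random sign, we may assume that it is symmetric. Then $\|\mathbb E\theta^{\otimes l}-\Sigma_l\|$ is at most $N^{-1/2}$ for all $l$, and is zero for $l\le1$.

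If $\mathbb P(h(\theta)\ge\lambda)\le a^2/\lambda^2$ for all $\lambda>0$, then $\mathbb E\,h(\theta)\le2a$. Hence there is $\lambda$ such that $\pi=\mathbb P(h(\theta)\ge\lambda)$ satisfies $\lambda\sqrt\pi\ge\omega/(3\sqrt d)$. Let $n=\lceil1/\pi\rceil$, let $\theta_1,\dots,\theta_n$ be independent copies of $\theta$, and set
$$Y=\frac1{\sqrt n}\sum_{i\in\mathbb N_n}\theta_i,\qquad v=f(Y),\qquad f(x)=\tfrac14e^{-\|x\|^2/2}x .$$
Define $\bar v$ in the same way from uniform directions.

To compare the moments, we replace the $\theta_i$ with uniform directions one at a time. Put $s=n^{-1/2}$. For a fixed vector $r$ and a unit vector $\theta$,
$$f(r+s\theta)^{\otimes j}=4^{-j}e^{-j(\|r\|^2+s^2)/2}\,e^{-js\langle r,\theta\rangle}\,(r+s\theta)^{\otimes j}=\sum_{l\ge0}s^lA_l\,\theta^{\otimes l}.$$
Here the linear maps $A_l$ are obtained by expanding the last two factors, and do not depend on $\theta$. Their operator norms satisfy
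$$\sum_{l\ge0}\|A_l\|\le\Big(\tfrac14(1+\|r\|)\,e^{\|r\|-\|r\|^2/2}\Big)^j\le1,$$
because the maximum of $(1+t)e^{t-t^2/2}$ is $(1+\sqrt2)e^{\sqrt2-1}<4$. Only the terms with $l\ge2$ change in expectation. So each replacement moves the $j$-th moment by at most $s^2N^{-1/2}$, and summing over the $n$ replacements gives the first claim.

With probability at least $1-1/e$, some index $i$ has $h(\theta_i)\ge\lambda$. Condition on all the $\theta_l$ up to sign. Since $h(a+b)+h(a-b)\ge2h(a)$, on this event we have $h(Y)\ge\lambda/\sqrt n$ with conditional probability at least $\frac12$. Also $\mathbb E\|Y\|^2=1$, so $\mathbb P(\|Y\|^2>6)\le\frac16$. Therefore
$$h(v)\ge\tfrac14e^{-3}\lambda\sqrt{\pi/2}$$
with probability at least $\frac12(1-\frac1e)-\frac16>\frac17$. □

We shall use two standard facts about a square integrable function $F$ of a standard Gaussian vector, see [22, Ch. 11].

- *Hermite expansion.* There are $\gamma_j\ge0$ with $\sum_j\gamma_j=\|F\|_2^2$ such that $\mathbb E\,F(Z)F(Z')=\sum_j\gamma_jt^j$ whenever $Z,Z'$ are standard and jointly Gaussian with $\mathbb E\,ZZ'^\top=tI$.
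- *Nelson's inequality.* Let $(\mathcal O_\rho F)(x)=\mathbb E\,F(\rho x+\sqrt{1-\rho^2}Z)$. If $\rho=(q-1)^{-1/2}$, then $\|\mathcal O_\rho F\|_q\le\|F\|_2$.

We transfer these facts to $\mathbf O^d$ by coupling a uniform rotation with a Gaussian matrix, a device also used in [13].

**Lemma 5.3.** *There is a random vector $z$ with $\mathbb E\|z\|^2=d$ and the following properties.*

*(i) $\mathbb P(h(z)\ge c_0\,\omega/\sqrt q)\ge c_1$, where $c_0,c_1>0$ are universal.*

*(ii) For every $F$ with $\mathbb E\,F(g)^2<\infty$, and $U$ uniform on $\mathbf O^d$,*
$$\Big(\mathbb E_U\big|\mathbb E_zF(Uz)-\mathbb E\,F(g)\big|^q\Big)^{1/q}\le\sqrt{\mathbb E\,F(g)^2/N}.$$

**Proof.** Let $G$ be a $d\times d$ standard Gaussian matrix, with polar decomposition $G=SU$, $S=(GG^\top)^{1/2}$. Then $U$ is uniform and independent of $S$, and the law of $S$ is invariant under orthogonal conjugation. With $\rho=(q-1)^{-1/2}$ and $v,S,g$ independent, set
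$$z=\rho Sv+\sqrt{1-\rho^2\|v\|^2}\,g .$$
Since $\mathbb E\,S^2=dI$, we have $\mathbb E\|z\|^2=d$.

(i) Condition on $v\ne0$ and put $X=\hat v^\top S\hat v$. We have $\mathbb E\operatorname{tr}S^2=d^2$ and $\mathbb E\operatorname{tr}S^4\le3d^3$, so Hölder's inequality gives $\mathbb EX=\mathbb E\operatorname{tr}S/d\ge\sqrt{d/3}$. As $\mathbb EX^2\le d$, the Paley–Zygmund inequality shows that $X\ge\frac12\sqrt{d/3}$ with probability at least $\frac1{12}$.

Given $X$, the vector $z-\rho Xv$ is symmetric. To see this, conjugate $S$ by $2\hat v\hat v^\top-I$ and change the sign of $g$. Hence $h(z)\ge\rho Xh(v)$ with conditional probability at least $\frac12$. Together with Lemma 5.2, this proves (i) with $c_1=1/168$.

(ii) For $\|a\|\le1$ define
$$F_a(G)=\mathbb E_g\,F\big(Ga+\sqrt{1-\|a\|^2}\,g\big).$$
By the Hermite expansion, $\mathbb E\,F_a(G)F_{a'}(G)=\sum_j\gamma_j\langle a,a'\rangle^j$. Therefore the function $\Phi=\mathbb E_vF_v-\mathbb E_{\bar v}F_{\bar v}$ satisfies
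$$\|\Phi\|_2^2=\sum_j\gamma_j\,\|\mathbb E\,v^{\otimes j}-\mathbb E\,\bar v^{\otimes j}\|^2\le\mathbb E\,F(g)^2/N .$$

In the variable $G$ we have $\mathcal O_\rho F_a=F_{\rho a}$. By conjugation invariance of $S$,
$$\mathbb E[F_{\rho v}(G)\mid U]=\mathbb E_zF(Uz).$$
By rotation invariance of $\bar v$, the quantity $\mathbb E[F_{\rho\bar v}(G)\mid U]$ does not depend on $U$, so it equals its mean $\mathbb E\,F(g)$. Thus the difference in (ii) is $\mathbb E[\mathcal O_\rho\Phi\mid U]$. By the inequalities of Jensen and Nelson, its $L_q$ norm is at most $\|\Phi\|_2$. □

### 5.2 The Hard Environments

**Proof of Theorem 5.1.** Let
$$M=\lfloor c_0^2\omega^2/q\rfloor\ge1,\qquad\beta=\min\Big\{1,\frac{c_1}{32}\sqrt{M/m}\Big\}.$$
From a vector $Z\in\mathbb R^d$ we generate a random task as follows. Draw independent standard Gaussian vectors $g_1,\dots,g_M$, with average $\bar g$, and independent uniform signs $s_1,\dots,s_M$. Put
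$$a_i=Z/\sqrt M+g_i-\bar g .$$
An example of the task is $(x,y)=(s_ia_i,\ s_i+\zeta/\beta)$, where $i$ is uniform on $\mathbb N_M$ and $\zeta$ is standard normal.

Let $\mathcal E_U$ be the environment obtained from $Z=Uz$, and $\mathcal E_0$ the one obtained from $Z=g$. In both, $\mathbb E\|x\|^2=d$. In $\mathcal E_0$ the $a_i$ are independent standard Gaussian vectors, so the points $s_ia_i$ are independent of the signs $s_i$.

*Isotropy.* Fix $j$ and let $F(Z)=\mathbb E[\|\xi\|(\hat\xi^{\otimes j}-\Sigma_j)\mid Z]$. We have $\mathbb E\,F(g)=0$ by rotation invariance, and $\mathbb E\|F(g)\|^2\le d/m$ because $\|\hat\xi^{\otimes j}-\Sigma_j\|\le1$. Applying Lemma 5.3(ii) to each coordinate and summing the squares gives
$$\mathbb E_U\|\mathbb E_zF(Uz)\|^2\le d/(mN).$$
The norm on the left is $b_j(\xi)$ in $\mathcal E_U$. It does not depend on $U$, since these environments are rotations of each other. Hence every $\mathcal E_U$ is $N$-isotropic.

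*The gain of a predictor.* Let $\varphi(t)=\mathbb E|\zeta+t|$ and $\alpha=\varphi'(\beta)$. The function $\varphi$ is even, $0\le\varphi''\le1$ and $\alpha\ge\beta/2$. For every predictor $f$,
$$R_\mu(0)-R_\mu(f)=\frac1M\sum_{i\in\mathbb N_M}\Gamma\big(s_if(s_ia_i)\big),\qquad\Gamma(t)=\frac{\varphi(\beta)-\varphi(\beta-\beta t)}\beta .$$
Let $[t]$ denote $t$ clipped to $[-1,1]$. The function $\Gamma$ is concave and largest at $t=1$, so $\Gamma(t)\le\Gamma([t])$. Taylor's formula then gives
$$\alpha(t-t^2)\le\Gamma(t)\le\alpha[t]. \tag{5.1}$$

*The benchmark.* By Lemma 5.3(i), in $\mathcal E_U$ there is, with probability at least $c_1$, a vector $w\in UH$ such that $\langle w,Z\rangle=\sqrt M$. Given such a $Z$, each variable $\langle w,a_i\rangle$ has mean $1$ and variance at most $1$. By (5.1), the predictor $w/4\in UH$ has expected gain at least $\alpha(\frac14-\frac2{16})$. Using the predictor $0$ for the remaining values of $Z$, we obtain
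$$\mathbb E\,R_\mu(0)-\mathcal R_{UH}\ge\alpha c_1/8. \tag{5.2}$$

*Learning rules in $\mathcal E_0$.* For a rule $A$, let $\chi_A(\mu)\in[-1,1]$ be the expectation of $\frac1M\sum_is_i[f(s_ia_i)]$, where $f$ is the output of $A$ on $m$ examples from $\mu$. By (5.1), in each of our environments,
$$\mathbb E\,R_\mu(0)-\mathcal R(A)\le\alpha\,\mathbb E\chi_A. \tag{5.3}$$
In $\mathcal E_0$, fix $i$ and condition on all the points $s_la_l$, on the sampled indices and on the signs other than $s_i$. Then $s_i$ is uniform, and it affects only the $m_i$ labels observed at point $i$. By Pinsker's inequality, the two possible laws of these labels are at total variation distance at most $\beta\sqrt{m_i}$. Since $\mathbb E\,m_i=m/M$,
$$\mathbb E_{\mathcal E_0}\chi_A\le\beta\sqrt{m/M}\le c_1/32. \tag{5.4}$$

*The queries.* We answer each query with its expectation in $\mathcal E_0$ whenever this is valid. Fix the internal randomness of the learner. Consider the $Q$ queries it makes, and the rule $A$ it outputs, when all answers are of this form. None of them depends on $U$.

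Averaging a query, or $\chi_A$, over the task given $Z$ yields a function of $Z$ bounded by $1$. By Lemma 5.3(ii) and Markov's inequality, its expectations in $\mathcal E_U$ and $\mathcal E_0$ differ by more than $\tau$ with probability at most $(N\tau^2)^{-q/2}$.

Outside these $Q+1$ events, all the answers are valid and the learner outputs $A$. Moreover, if $\tau\le c_1/32$, then (5.4) gives $\mathbb E_{\mathcal E_U}\chi_A\le c_1/16$. By (5.2) and (5.3),
$$\mathcal R(A)-\mathcal R_{UH}\ge\alpha c_1/16\ge\beta c_1/32 .$$
Since $M\ge c_0^2\omega^2/(2q)$, the result follows. □

The difficulty in these environments lies in finding the structure. Indeed, the isotropy argument also gives $b_j(z)^2\le d/N$, so $\mathbb E\,h(z)\le\omega$ by Lemma 4.1. Splitting $\xi$ into a multiple of $Z$ and a Gaussian vector, we see that the Rademacher complexity of $UH$ is at most $(\omega/\sqrt M+\mathbb E\,h(g))/\sqrt m$. A learner which is told $U$ therefore attains excess risk $C(\sqrt q+\mathbb E\,h(g))/\sqrt m$ by empirical risk minimization.

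## 6 Examples

Theorems 4.2 and 5.1 reduce the learning problem to estimating the width. The next proposition gives a tool for each direction. A *form* is a homogeneous polynomial, and $c_j$ denotes a positive constant depending only on $j$.

**Proposition 6.1.** *Let $j$ be even, $2\le j\le d$.*

*(i) If $P$ is a form of degree $j$ with $P\ge h^j$, then $\omega(H,d^j)\le4\,(\mathbb E\,P(g))^{1/j}$.*

*(ii) If $w,w'$ are independent copies of a random unit vector in $H$ and $\nu=(\mathbb E\langle w,w'\rangle^j)^{1/j}$, then $\omega(H,(d/j)^{j/2})\ge c_j\nu^{-1/2}$.*

**Proof.** Gaussian hypercontractivity and Hölder's inequality give $\|P(g)\|_2\le3^j\,\mathbb E\,P(g)$ for every nonnegative polynomial $P$ of degree $j$.

(i) Write $P(u)=\langle D,u^{\otimes j}\rangle$ with $D$ symmetric. The top Hermite component of $P$ has squared norm $j!\|D\|^2$, so $\|D\|\le3^j\,\mathbb E\,P(g)$. For every feasible $\theta$,
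$$(\mathbb E\,h(\theta))^j\le\mathbb E\,P(\theta)\le\langle D,\Sigma_j\rangle+d^{-j/2}\|D\|\le d^{-j/2}(1+3^j)\,\mathbb E\,P(g).$$

(ii) For a continuous function on the sphere, consider the infimum of the spherical means of the forms of degree $j$ which dominate it. This is a sublinear functional. By the Hahn–Banach theorem, there is a random unit vector $\theta$ with $\mathbb E\,\theta^{\otimes j}=\Sigma_j$ such that $\mathbb E\,h(\theta)$ equals the value of the functional at $h$. By taking traces, the lower even moments of $\theta$ are also uniform. By (2.1) and (2.2), $\theta$ is feasible at budget $(d/j)^{j/2}$.

It remains to bound from below the spherical mean of a form $P$ which dominates $h$ on the sphere. Put $\lambda^2=9^{-j}/(2\nu)$. The Hermite expansion of a shifted Gaussian density, as in the low-degree method [18], gives
$$\mathbb E\,P(g+\lambda w)-\mathbb E\,P(g)\le\|P(g)\|_2\Big(\sum_{l=1}^j\frac{\lambda^{2l}\,\mathbb E\langle w,w'\rangle^l}{l!}\Big)^{1/2}\le\mathbb E\,P(g).$$
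On the other hand, $P(u)\ge\|u\|^{j-1}|\langle w,u\rangle|$. Hence $\mathbb E\,P(g+\lambda w)\ge\lambda\,\mathbb E\|g_\perp\|^{j-1}$, where $g_\perp$ is the component of $g$ orthogonal to $w$. The spherical mean of $P$ is $\mathbb E\,P(g)/\mathbb E\|g\|^j$, which is therefore at least $c_j\lambda/\sqrt d$. □

*Shared features.* Suppose that $D\succ0$, $\operatorname{tr}D\le1$ and $w^\top D^{-1}w\le\Omega$ on $H$, as in [2, 3]. Taking $P(u)=\Omega\,u^\top Du$ gives $\omega(H,d^2)\le4\sqrt\Omega$. We recover the rate $\sqrt{\Omega/m}$ familiar from trace norm regularization [19].

*Clusters and dictionaries.* If $H$ is the symmetric convex hull of unit vectors $a_1,\dots,a_K$, then $P(u)=\sum_l\langle a_l,u\rangle^j$ gives $\omega(H,d^j)\le4\sqrt j\,K^{1/j}$.

*Low-rank matrices and tensors in unknown coordinates.* Fix $r\ge1$ and let $d=n^{2r}$. Let $H$ be an unknown rotation of the convex hull of the tensors $a_1\otimes\dots\otimes a_{2r}$, where the $a_i$ are unit vectors in $\mathbb R^n$. The squared Gaussian width of $H$ is of order $n$. However, a rank-one tensor with uniform factors has covariance $I/d$, so every $D$ as above has $\Omega\ge\operatorname{tr}(D^{-1})/d\ge n^{2r}$.

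For the upper bound, let $P$ be the $j$-th power of the Schatten $L_j$ norm of the $n^r\times n^r$ flattening. Then $\mathbb E\,P(g)=O(n^{r+rj/2})$ for fixed $j$, and part (i) gives $\omega(H,d^j)^2=O(n^{r+2r/j})$. For the lower bound, uniform factors give $\nu\le(j/n)^r$. By part (ii), $\omega(H,N)^2$ is at least of order $n^r$ at every polynomial budget $N$. Table 1 summarizes the consequences of Theorems 4.2 and 5.1.

Table 1: Order of the number of examples per task for a small constant excess risk, for any fixed $\epsilon>0$.

| Method | Matrices ($r=1$) | Tensors of order $2r$ |
|---|---|---|
| Structure known (sufficient) | $n$ | $n$ |
| Trace norm guarantee (sufficient) | $n^2$ | $n^{2r}$ |
| Theorem 4.2, polynomial time (sufficient) | $n^{1+\epsilon}$ | $n^{r+\epsilon}$ |
| Statistical queries, polynomial cost (necessary) | $n$ | $n^r$ |

Thus, for matrices, not knowing the coordinates costs almost no extra examples per task. For tensors it costs a power of $n$, and our algorithm attains the best exponent up to $\epsilon$.

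## 7 Conclusion

We have extended the framework of [3] from the covariance of the tasks to statistics of every order. The penalty remains jointly convex, and a kernel algorithm competes with it even when it cannot be evaluated efficiently. For every structure, the resulting rate is given by the width $\omega(H,N)$, and statistical query learners cannot improve on it.

The optimality statement has three limitations. It concerns the statistical query model, in which a tolerance $\tau$ can overstate the number of samples needed by spectral methods [12], so budgets should be compared only up to polynomials. The hard environments have task-dependent inputs, and better rates may be possible when all tasks share one input distribution. Finally, our rule predicts as well as the structure allows but does not recover it. It would be interesting to know for which structures an explicit regularizer can be learned at the same cost.
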